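# A short proof of the Linear Programming solution to the covering problem for 1-bounded conflict-free Petri nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering problem asks whether a Petri net can reach a marking at least as large as a given one. Esparza proved that, for 1-bounded conflict-free nets, it reduces in polynomial time to a Linear Programming problem. We give a short, self-contained proof of his theorem, for the same linear program. The proof rests on one explicit schedule, which fires the transitions in rounds and always in the same order. It also solves the program by counting down, so membership in PTIME follows without a polynomial algorithm for Linear Programming.

*Keywords:* Concurrency, conflict-free Petri nets, covering problem, Linear Programming

## 1. Introduction

Several problems that are hard for general Petri nets become tractable in the absence of conflicts. Howell and Rosier [5] decided reachability in polynomial time for bounded conflict-free nets, and Yen [9] did the same for the concurrency of two transitions in 1-bounded conflict-free nets. Esparza [2] generalised Yen's result by reducing the covering problem for this class to a Linear Programming problem. He later obtained a polynomial model checker for the class by means of net unfoldings [3].

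The proof in [2] has two main parts. The first characterises the Parikh vectors of computations. It uses a theorem of Landweber and Robertson [7] and a lemma of Howell, Rosier and Yen [6], and it extracts a strongly connected unmarked trap from a maximal executable subvector. The second bounds the number of times a transition needs to occur, using a rearrangement lemma of Yen [9]. Membership in PTIME then follows from the polynomiality of Linear Programming.

In this paper we prove Esparza's theorem (Theorem 4.3 below) without assuming any of these results. We fix one order of the transitions. To execute a vector $X$, we go through this order repeatedly, firing in round $i$ the transitions $t$ with $X(t)\ge i$. A direct check shows that, under Esparza's conditions on $X$, this schedule never blocks. That settles the first part, and the second is a corollary: two equal consecutive rounds have no effect in a 1-bounded net. The reachability criterion of [2] follows in a few more lines.

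The linear program and the conditions on $X$ are Esparza's. Dividing a computation into repetition-free segments with shrinking supports is an idea taken from [9], where it serves to rearrange a given computation. Our contribution is to use such segments, in a fixed order, to *construct* a computation from a vector not yet known to be executable. One argument then does the work of both parts.

## 2. Definitions

We keep the notation of [2]. A *Petri net* $\mathscr P=(P,T,\phi,\mu_0)$ has finite sets $P$ of places and $T$ of transitions, a flow function $\phi:(P\times T)\cup(T\times P)\to\{0,1\}$, and an initial marking $\mu_0:P\to\mathbb N$. A *computation* is a finite sequence of transitions that can be fired from $\mu_0$. The net is *1-bounded* if no reachable marking has more than one token on a place.

For a place or transition $x$, let ${}^\bullet x=\{y\mid\phi(y,x)=1\}$ and $x^\bullet=\{y\mid\phi(x,y)=1\}$. The marking of a place $p$ is increased by the transitions of $T_p^+={}^\bullet p\setminus p^\bullet$ and decreased by those of $T_p^-=p^\bullet\setminus{}^\bullet p$.

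The net is *conflict-free* if every place $p$ satisfies $|p^\bullet|\le1$ or $p^\bullet\subseteq{}^\bullet p$. We use this only through the following immediate consequence:

> $(*)$ If $p\in{}^\bullet t$, then no transition other than $t$ decreases the marking of $p$.

In particular, $|T_p^-|\le1$ for every $p$.

The *incidence matrix* $C$ has entries $C(p,t)=\phi(t,p)-\phi(p,t)$. A *Parikh vector* is a vector $X\in\mathbb N^T$. It is *executable* if some computation contains each $t$ exactly $X(t)$ times. Such a computation leads to the marking $\mu_0+C\cdot X$. Vectors are compared componentwise.

## 3. Execution of Parikh vectors in rounds

From now on, $\mathscr P$ is 1-bounded and conflict-free. For a sequence $\sigma$, let $\operatorname{first}(\sigma)$ be the subsequence that keeps only the first occurrence of each transition. The next lemma is an elementary substitute for the theorem of [7].

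**Lemma 3.1.** *If $\sigma$ and $\sigma'$ are computations, so is $\operatorname{first}(\sigma\sigma')$.*

**Proof.** Suppose the part of $\operatorname{first}(\sigma\sigma')$ before $t$ has been fired, and let $p\in{}^\bullet t$. The first occurrence of $t$ in $\sigma\sigma'$ lies in one of the two computations. So either $\mu_0(p)>0$, or some transition of ${}^\bullet p$ precedes that occurrence and has therefore already been fired. In both cases $p$ has been marked. As $t$ has not yet fired, $p$ is still marked by $(*)$. □

Starting at $\mu_0$, fire enabled transitions that have not been fired before, for as long as possible. Call the resulting computation $\tau$ (cf. [6]). For any computation $\sigma$, the computation $\operatorname{first}(\tau\sigma)$ begins with $\tau$ and has no repetitions, so it equals $\tau$. Hence $\tau$ contains exactly the transitions that occur in some computation. We delete the other transitions, as is done in [2], and assume henceforth that $\tau$ *contains every transition exactly once*.

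**Definition 3.2** [2]. The *causal relation* $\mathscr C$ consists of the pairs $(t,u)\in T\times T$ such that $t$ occurs in $\sigma$ whenever $\sigma u$ is a computation.

We need one fact about it, a variant of Lemma 3.4 of [2].

**Lemma 3.3.** *Let $\mu_0(p)=0$ and ${}^\bullet p\ne\emptyset$, and let $s$ be the first transition of ${}^\bullet p$ in $\tau$. Then $s\in T_p^+$, and $(s,u)\in\mathscr C$ for every $u\in{}^\bullet p\setminus\{s\}$.*

**Proof.** Let $\alpha s$ be the prefix of $\tau$ ending in $s$. Let $\beta v$ be any computation with $v\in{}^\bullet p$ and no transition of ${}^\bullet p$ in $\beta$. In both computations $p$ is empty before every step, so none of their transitions has $p$ as an input place. In particular, $s\in T_p^+$. If $v\neq s$, the computation $\operatorname{first}(\alpha s\beta v)$ puts two tokens on $p$, which is impossible. So $s$ is the first transition of ${}^\bullet p$ in every computation that contains one. □

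Given a Parikh vector $X$ with largest entry $k$, let the *$i$-th round* $\rho_i$ be the subsequence of $\tau$ formed by the transitions $t$ with $X(t)\ge i$. The sequence

$$\rho(X)=\rho_1\rho_2\cdots\rho_k$$

contains each $t$ exactly $X(t)$ times.

**Theorem 3.4.** *A Parikh vector $X$ is executable iff*

(1) $\mu_0+C\cdot X\ge0$, *and*

(2) *for all $p\in P$ and $(t,u)\in\mathscr C\cap(T_p^+\times{}^\bullet p)$, if $X(u)>0$ then $X(t)>0$.*

*In that case $\rho(X)$ is a computation.*

**Proof.** ($\Rightarrow$) Markings are nonnegative, which gives (1), and Definition 3.2 gives (2).

($\Leftarrow$) Suppose $\rho(X)$ first blocks at the occurrence of $t$ in round $i$, because a place $p\in{}^\bullet t$ is empty. The unfired part of $\rho(X)$, which starts with this $t$, contains some $u\in{}^\bullet p$, since otherwise $(\mu_0+C\cdot X)(p)<0$. Thus $X(u)\ge i$.

*Case 1: $i>1$.* Rounds $i-1$ and $i$ both contain $t$ and $u$, in the same order. So either $u=t$, or $u$ lies between the occurrences of $t$ in these two rounds. In both cases $p$ was marked just after a firing of $u$, and $t$ has not fired since. By $(*)$, $p$ is still marked, a contradiction.

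*Case 2: $i=1$.* Since $t$ has not fired, $(*)$ shows that $p$ has been empty from the start. Let $s$ be the first transition of ${}^\bullet p$ in $\tau$. It precedes $t$ in $\tau$, because $\tau$ is a computation. As $X(u)>0$, Lemma 3.3 and (2) give $X(s)>0$. So $s$ has already fired in round 1 and marked $p$, a contradiction. □

For related descriptions of executable vectors in marked graphs and other net classes, see [8].

## 4. The Linear Programming problem decides covering

The rounds immediately give the bound that [2] takes from [9].

**Corollary 4.1.** *Every reachable marking equals $\mu_0+C\cdot X$ for some executable $X\le(|T|,\dots,|T|)$.*

**Proof.** Let $X$ be the Parikh vector of a shortest computation leading to the marking. By Theorem 3.4, $\rho(X)=\rho_1\cdots\rho_k$ is another such computation. Suppose $\rho_i=\rho_{i+1}$ for some $i<k$. The markings before, between and after these two rounds have the form $\nu$, $\nu+d$, $\nu+2d$. All three have entries in $\{0,1\}$, so $d=0$. Then $\rho_i$ can be omitted, contradicting minimality. Hence each round is a proper subsequence of the preceding one, and $k\le|T|$. □

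For a marking $\mu$, let $I(\mu)$ be the following system in a real vector $X$:

$$
\begin{gathered}
0\le X\le(|T|,\dots,|T|),\\
\mu_0+C\cdot X\ge\mu,\\
X(u)\le|T|\cdot X(t)\quad\text{for all }p\in P,\ (t,u)\in\mathscr C\cap(T_p^+\times{}^\bullet p).
\end{gathered}
$$

Let $LP(\mu)$ be the problem of maximising $\sum_{t\in T}X(t)$ subject to $I(\mu)$. This is the program of [2], where $X\ge0$ is left implicit.

In [2], the optimum is shown to be integer by rounding up. We use instead the standard iteration for monotone constraints, which also computes it. See [1] for polyhedra of this kind and [4] for the iteration, both in order-dual form.

**Lemma 4.2.** *If $I(\mu)$ has a real solution, then it has a componentwise greatest one, and that solution is integer. One can find it, or detect that there is no solution, with at most $|T|^2$ decrements of a vector.*

**Proof.** The inequality for a place $p$ reads

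$$\sum_{t\in T_p^-}X(t)\ \le\ \mu_0(p)-\mu(p)+\sum_{t\in T_p^+}X(t),$$

and $|T_p^-|\le1$. So every inequality in the last two lines of $I(\mu)$ has the form $\ell(X)\le g(X)$, where $\ell$ is a single variable or $0$, and $g$ is nondecreasing and takes integer values on integer vectors.

Start with $Z=(|T|,\dots,|T|)$. We maintain that $Z\in\mathbb N^T$ and that $X\le Z$ for every real solution $X$. If $Z$ violates some inequality $\ell\le g$, then every solution $X$ satisfies

$$0\le\ell(X)\le g(X)\le g(Z)\le\ell(Z)-1.$$

If $\ell(Z)=0$, there is therefore no solution, and we stop. Otherwise $\ell$ is a variable, and decreasing that component of $Z$ by one preserves the invariant. This can happen at most $|T|^2$ times. Once $Z$ violates no inequality, it is the greatest solution. □

We now obtain the main result, Theorem 4.4 of [2].

**Theorem 4.3.** *Let $\mathscr P$ be a 1-bounded conflict-free net, with the transitions that can never occur removed, and let $\mu$ be a marking. Some reachable marking $\mu'$ satisfies $\mu'\ge\mu$ iff $LP(\mu)$ has an optimal solution $X_{op}$. In that case $X_{op}$ is unique, it is an executable Parikh vector, and $\rho(X_{op})$ is a computation leading to such a marking $\mu'$.*

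**Proof.** For integer vectors with entries between $0$ and $|T|$, the last line of $I(\mu)$ is equivalent to condition (2). By Theorem 3.4, the integer solutions of $I(\mu)$ are thus the executable vectors $X\le(|T|,\dots,|T|)$ with $\mu_0+C\cdot X\ge\mu$. By Corollary 4.1, there is such a vector iff some reachable marking covers $\mu$.

By Lemma 4.2, whenever $I(\mu)$ is solvable it has a greatest solution, which is integer. This is the unique optimum of $LP(\mu)$, and Theorem 3.4 shows that $\rho(X_{op})$ is a computation. □

**Proposition 4.4.** *Given a 1-bounded conflict-free net and a marking $\mu$, the problem $LP(\mu)$ can be constructed and solved in polynomial time. Hence the covering problem for these nets is in PTIME.*

**Proof.** The construction of $\tau$ finds in polynomial time the transitions that can occur. Once the others are removed, no pair $(u,u)$ is in $\mathscr C$. For $t\ne u$, we have $(t,u)\in\mathscr C$ iff $u$ cannot occur in the net with $t$ deleted, and the same construction applied to that net decides this. So $LP(\mu)$ can be written down in polynomial time. Lemma 4.2 solves it with at most $|T|^2+1$ scans of its inequalities. □

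The reachability criterion, Theorem 4.6 of [2], also follows.

**Theorem 4.5.** *Under the assumptions of Theorem 4.3, $\mu$ is reachable iff $LP(\mu)$ has an optimal solution $X_{op}$ and $\mu=\mu_0+C\cdot X_{op}$.*

**Proof.** ($\Rightarrow$) By Corollary 4.1 and Theorem 3.4, $\mu=\mu_0+C\cdot X$ for an integer solution $X$ of $I(\mu)$. So $X_{op}$ exists, and the integer vector $D=X_{op}-X$ satisfies $0\le D\le X_{op}$ and $C\cdot D\ge0$. The vector $X_{op}+D$ has the same zero entries as $X_{op}$, and

$$\mu_0+C\cdot(X_{op}+D)=\mu+2\,C\cdot D\ge0.$$

By Theorem 3.4 this marking is reachable. Then 1-boundedness forces $C\cdot D=0$, that is, $\mu_0+C\cdot X_{op}=\mu$.

($\Leftarrow$) $X_{op}$ is executable by Theorem 4.3. □

## 5. Conclusions

In a 1-bounded conflict-free Petri net, every executable Parikh vector can be fired in rounds that follow one fixed order. The proof of this fact yields both Esparza's characterisation of executable vectors and Yen's bound on shortest computations, and with them the reduction of the covering problem to Linear Programming. No traps, strongly connected subnets, confluence theorems or unfoldings are needed. The linear program is solved by at most $|T|^2$ decrements, and its optimum, when it exists, gives an explicit covering computation of length at most $|T|^2$.
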